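# Outer Limits of Clarke Subdifferentials and Rigidity of the Boundary Formula

Claude

*Autonomous unpublished manuscript*

**Abstract** For a convex function, or a maximum of finitely many continuously differentiable functions, the boundary of the Clarke subdifferential at a point is the outer limit of the subdifferentials at the surrounding points. We ask whether this boundary formula forces the function or its negative to be Clarke regular at the point. We consider differences of functions of the two types above, at points where the subdifferential has nonempty interior. The answer depends on the shape of the subdifferential. In the plane it is positive except for triangles and quadrilaterals. We also determine all exceptions among convex bodies in dimension three, and among simple polytopes in every dimension. Smooth bodies and strictly convex bodies are never exceptions. The main tool is a decomposition theorem for the directional derivative, proved by a fixed point argument. In contrast, the formula holds for all such differences when it is written with the limiting subdifferential.

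**Keywords** Outer limit of subdifferentials · Clarke regularity · Difference of convex functions · Calmness · Convex bodies

**Mathematics Subject Classification** 49J52 · 49J53 · 52A20 · 52B11 · 90C31

## 1 Introduction

This paper is motivated by the *boundary formula*

$$\limsup_{x\to\bar x,\ x\ne\bar x}\partial g(x)=\operatorname{bd}\partial g(\bar x),\tag{1}$$

where $\partial$ is the Clarke subdifferential. It was proved for convex functions in [1]. Cánovas, Henrion, López and Parra [2, Theorem 3.2(ii)] obtained it for *max-functions*, that is, maxima of finitely many $\mathcal C^1$ functions. Their proof of "$\supseteq$" uses an affine independence assumption, which can be dropped by [3, Lemma 1]. Related outer limits are studied in [4], and a version for maximal monotone operators is given in [5]. Formula (1) explains why the distance from the origin to $\operatorname{bd}\partial g(\bar x)$ controls the calmness of the inequality $g(x)\le g(\bar x)$; see [2, Corollary 3.1] and [6,7].

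Convex functions and max-functions are Clarke regular, and (1) is unaffected when $g$ is replaced by $-g$. It is therefore natural to ask for a converse: *does (1) imply that $g$ or $-g$ is regular at $\bar x$?* The function $|x_1|-|x_2|$, whose subdifferential at the origin is a square, shows that it does not always. We shall see that this example has no analogue for a pentagon or a disc.

We work with a class of *difference functions*. It contains all differences of convex (DC) functions, and all functions built from finitely many $\mathcal C^1$ functions by maxima, minima and linear combinations. A convex body $K$ is called *rigid* if the converse holds for every difference function with $\partial g(\bar x)=K$, and *flexible* otherwise. Our main results (Theorems 4.1–4.3) are the following.

- In $\mathbb R^2$, the flexible bodies are exactly the triangles and the quadrilaterals.
- In $\mathbb R^3$, a body is flexible if and only if it is the convex hull of two proper exposed faces, or one such face meets every such face that contains a smooth boundary point.
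- In $\mathbb R^n$, $n\ge2$, a simple polytope is flexible if and only if one facet meets all the others, or the polytope is combinatorially a nontrivial product.
- In $\mathbb R^n$, smooth bodies and strictly convex bodies are rigid.

For arbitrary bodies in dimension $n\ge4$ we obtain necessary conditions and sufficient conditions, but not a full characterization.

We know of no earlier converse to (1). The closest antecedent is a theorem of Caffarelli and Crandall [8]: under assumptions on the norm, solutions of an eikonal equation outside a small set are affine or cone functions. Here the gradients only approach the boundary of the body, and the body may have flat faces and corners, which produce the exceptions. We borrow two techniques. One is the pseudo-gradient flow of a Lipschitz function [9]. The other is the cap covering method of Ewald, Larman and Rogers [10], which was applied to DC functions in [11,12].

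The paper is organized as follows. Section 2 fixes notation and proves a volume estimate. Section 3 treats the limiting subdifferential and then derives the consequences of (1) for the directional derivative. Section 4 constructs the exceptions and proves the classification. Section 5 states what remains open, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $n\ge2$ and $\mathbb R^n$ carries the Euclidean norm $|\cdot|$, with closed unit ball $\mathbb B$ and unit sphere $\mathbb S$. Cones contain the origin and need not be convex.

### 2.1 Preliminaries on Convex Bodies

For a nonempty compact convex set $K$, let $\sigma_K$ be its support function and put

$$F_K(d):=\{p\in K:\langle p,d\rangle=\sigma_K(d)\}=\partial\sigma_K(d).$$

We write $\sigma$ and $F$ when the set is called $K$. Clearly,

$$\sigma(a+b)=\sigma(a)+\sigma(b)\iff F(a)\cap F(b)\ne\emptyset,\tag{2}$$

and in that case $F(a+b)=F(a)\cap F(b)$.

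A *convex body* is a compact convex set with nonempty interior. By a *face* of a body we always mean a set $F(d)$ with $d\ne0$. A boundary point is *smooth* if it has only one outer unit normal $\nu$. We then call $\nu$ a *principal normal* and $F(\nu)$ a *principal face*. Smooth points are dense in the boundary [13, Sect. 2.2], and hence so is the union of the principal faces. The principal faces of a polytope are its facets. A face is *dominating* if it meets every principal face.

For $d\in\mathbb S$ and $\varepsilon>0$, consider the cap

$$C_K(d,\varepsilon):=\{p\in K:\langle p,d\rangle\ge\sigma_K(d)-\varepsilon\}.$$

The next lemma is a variant of estimates in [10,12]. We prove it, by the method of [10], in the form that we need.

**Lemma 2.1** *Let $Q_1,Q_2$ be convex bodies. There is $c>0$ such that, for all $\varepsilon>0$, the compact set*

$$H_\varepsilon:=\bigcup_{d\in\mathbb S}\big(C_{Q_1}(d,\varepsilon)-C_{Q_2}(d,\varepsilon)\big)$$

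*has volume at most $c\varepsilon$.*

*Proof* Put $Q:=Q_1+Q_2$ and $\rho_d(y):=\sigma_Q(d)-\langle y,d\rangle$. Let $z_d$ be the centroid of $C_Q(d,2\varepsilon)$, and consider the symmetric convex set $M_d:=(Q-z_d)\cap(z_d-Q)$. A convex body with centroid $z$ contains $z-(y-z)/n$ together with each of its points $y$ [13, Sect. 2.3]. Using this and $\rho_e\ge0$ on $Q$, we get

$$C_Q(d,2\varepsilon)\subseteq z_d+nM_d,\qquad |\langle m,e\rangle|\le\rho_e(z_d)\quad(m\in M_d,\ e\in\mathbb S).\tag{3}$$

For fixed $\varepsilon$, the volumes of the $M_d$ are bounded away from zero. So there is a finite maximal family $(d_j)$ for which the sets $z_{d_j}+\frac12M_{d_j}$ are pairwise disjoint. By (3), these sets lie in $Q$ within distance $4\varepsilon$ of its boundary. Hence $\sum_j\operatorname{vol}M_{d_j}\le c_0\varepsilon$, with $c_0$ depending only on $Q$.

Given $d\in\mathbb S$, maximality provides an index $j$ and a point $y$ common to $z_d+\frac12M_d$ and $z_{d_j}+\frac12M_{d_j}$. By (3),

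$$\tfrac12\rho_{d_j}(z_d)\le\rho_{d_j}(y)\le\tfrac32\rho_{d_j}(z_{d_j})\le3\varepsilon .$$

Using (3) again, $C_Q(d,2\varepsilon)\subseteq C_Q(d_j,\gamma\varepsilon)$ with $\gamma:=6(n+1)$.

Fix points $y_{ij}\in F_{Q_i}(d_j)$. If $p_i\in C_{Q_i}(d,\varepsilon)$, then $p_1+p_2$ lies in $C_Q(d_j,\gamma\varepsilon)$, and so do $p_1+y_{2j}$ and $y_{1j}+p_2$. The homothety with ratio $1/\gamma$ and center $y_{1j}+y_{2j}$ maps this cap into $C_Q(d_j,2\varepsilon)$. Therefore

$$p_1-p_2\in y_{1j}-y_{2j}+2n\gamma M_{d_j},$$

which gives $\operatorname{vol}H_\varepsilon\le(2n\gamma)^nc_0\varepsilon$. □

### 2.2 Preliminaries on Difference Functions

From now on $\bar x=0$, and functions are Lipschitz near $0$ and vanish there. The Fréchet and limiting subdifferentials are denoted by $\hat\partial$ and $\partial_M$. We put

$$L(g):=\limsup_{x\to0,\ x\ne0}\partial g(x).$$

This set is compact, and $\partial g(0)=\operatorname{conv}L(g)$ by [14, Theorem 2.5.1]. Recall that $g$ is *regular* at $0$ if its directional derivative at $0$ exists and equals $\sigma_{\partial g(0)}$.

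**Definition 2.1** A function $h$ is *submonotone* at $0$ if

$$0\ne x_k\to0,\quad x_k/|x_k|\to d,\quad \partial h(x_k)\ni p_k\to p\quad\Longrightarrow\quad p\in F_{\partial h(0)}(d).$$

A *difference function* is a function $g=h_1-h_2$ with $h_1,h_2$ submonotone at $0$.

The first property is Spingarn's submonotonicity of $\partial h$ at $0$ [15]. Convex functions have it by monotonicity, and max-functions have it by the proof of [2, Theorem 3.2(ii)]. Differences of max-functions are closed under linear combinations, maxima and minima, because

$$\max\{h_1-h_2,\,h_3-h_4\}=\max\{h_1+h_4,\,h_3+h_2\}-(h_2+h_4).$$

The same is true of DC functions.

Let $g=h_1-h_2$ be a difference function and put $K_i:=\partial h_i(0)$. By Lebourg's mean value theorem, $g$ has the directional derivative $u=\sigma_{K_1}-\sigma_{K_2}$ at $0$. The mapping

$$Z(p):=\{d\in\mathbb S:\ p\in F_{K_1}(d)-F_{K_2}(d)\}$$

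has closed graph. Since $\partial g\subseteq\partial h_1-\partial h_2$, we have

$$p\in L(g)\Rightarrow Z(p)\ne\emptyset,\qquad d\in Z(p)\Rightarrow u(d)=\langle p,d\rangle.\tag{4}$$

We always apply Lemma 2.1 to $Q_i:=K_i+\mathbb B$. As $F_{Q_i}(d)=F_{K_i}(d)+d$ for $d\in\mathbb S$, the set $L(g)$ lies in every $H_\varepsilon$. In particular, it has measure zero.

**Definition 2.2** A difference function $g$ is *exceptional* if $\partial g(0)$ is a convex body, (1) holds, and neither $g$ nor $-g$ is regular at $0$. A convex body is *flexible* if it equals $\partial g(0)$ for some exceptional $g$, and *rigid* otherwise.

*Remark 2.1* Neither restriction on $g$ can simply be omitted.

(i) If $g$ does not depend on $x_n$, then $L(g)=\partial g(0)=\operatorname{bd}\partial g(0)$. So (1) can be vacuous when the subdifferential has empty interior.

(ii) In $\mathbb R^2$, let $g(x):=x_1\cos\theta+x_2\sin\theta$ with $\theta:=\log\log(1/|x|)$. Then $\nabla g(x)=(\cos\theta,\sin\theta)+o(1)$. So $g$ is Lipschitz near $0$, $\partial g(0)$ is the unit disc, and (1) holds. Yet $g$ is not directionally differentiable at $0$.

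## 3 Outer Limits of Subdifferentials of Nonregular Functions

The first subsection shows that the limiting version of (1) imposes no restriction on a difference function. The second studies the inclusion "$\subseteq$" in (1), and the third the inclusion "$\supseteq$".

### 3.1 The Boundary Formula for the Limiting Subdifferential

**Theorem 3.1** *Every difference function $g$ satisfies*

$$\limsup_{x\to0,\ x\ne0}\partial_Mg(x)=\operatorname{bd}\partial_Mg(0).$$

*If $g$ or $-g$ is regular at $0$, then (1) also holds.*

*Proof* Denote the left-hand side by $L_M$, and let

$$P:=\hat\partial g(0)=\{p:\langle p,\cdot\rangle\le u\}.$$

Then $\partial_Mg(0)=P\cup L_M$. The set $L_M\subseteq L(g)$ has measure zero and $P$ is closed, so $\operatorname{int}\partial_Mg(0)=\operatorname{int}P$. By (4), $L(g)$ does not meet $\operatorname{int}P$. It remains to show $\operatorname{bd}P\subseteq L_M$, for which we argue as in [3, Lemma 1].

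Let $p\in\operatorname{bd}P$. There is $d\in\mathbb S$ with $u(d)=\langle p,d\rangle$. The function $\psi:=g-\langle p,\cdot\rangle$ satisfies $\psi(x)\ge-o(|x|)$ and $\psi(td)=o(t)$ as $t\downarrow0$. Let $x_t$ minimize $\psi(x)+|x-td|^2/t$ over $td+\frac t2\mathbb B$. Comparison with the point $td$ gives $|x_t-td|=o(t)$. So $x_t$ is an interior minimizer for small $t$, and

$$\hat\partial g(x_t)\ni p-2(x_t-td)/t\to p .$$

If $g$ is regular, then $P=\partial g(0)$, and we have shown $\operatorname{bd}P\subseteq L(g)\subseteq P\setminus\operatorname{int}P$. If $-g$ is regular, apply this to $-g$. □

*Remark 3.1* Let $\mathcal F(\beta):=\{x:g(x)\le\beta\}$. The calmness modulus of $\mathcal F$ at $(0,0)$ is at most the reciprocal of $\liminf_{x\to0,\,g(x)>0}\operatorname{dist}(0,\hat\partial g(x))$; see [16] and [2, Remark 2.1]. So, for every difference function,

$$\operatorname{clm}\mathcal F(0,0)\le\operatorname{dist}(0,\operatorname{bd}\partial_Mg(0))^{-1}.$$

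The same bound with $\partial$ in place of $\partial_M$ holds under (1), but not in general. For instance, take $g(x)=|x|^2+\max\{|x_1|-|x_2|,0\}$ in $\mathbb R^2$. Here $\partial g(0)=[-1,1]^2$, but calmness fails, because $\mathcal F(0)=\{0\}$ and $g(0,t)=t^2$.

### 3.2 A Decomposition of the Directional Derivative

In this subsection, $g$ is any Lipschitz function that has a directional derivative $u$ at $0$ and for which $K:=\partial g(0)$ is a convex body. Consider the closed cones

$$A:=\{a:u(a)=\sigma(a)\},\qquad B:=\{b:u(-b)=-\sigma(b)\}.$$

Thus $g$ is regular at $0$ if and only if $A=\mathbb R^n$, and $-g$ is regular at $0$ if and only if $B=\mathbb R^n$.

Two normalizations will be used. Subtracting a linear function from $g$ translates $K$ and $L(g)$ and preserves $A$ and $B$. Replacing $g(x)$ by $-g(-x)$ preserves $K$ and $L(g)$ and exchanges $A$ and $B$.

**Lemma 3.1** *Let $a\in A$, $b\in B$ and $x,y,z\in\mathbb R^n$. Then:*

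(i) $u(y)-u(x)\le\sigma(y-x)$;

(ii) $F(a)\cap F(b)\ne\emptyset$ *and* $u(a-b)=\sigma(a)-\sigma(b)$;

(iii) $u\le\sigma_{F(b)}$;

(iv) *$F(z)\supseteq F(a)$ implies $z\in A$, and $F(z)\supseteq F(b)$ implies $z\in B$.*

*Proof* Statement (i) holds because $\sigma$ is the Clarke directional derivative of $g$ at $0$. It yields

$$\sigma(a)+\sigma(b)=u(a)-u(-b)\le\sigma(a+b)$$

and

$$u(a)-\sigma(b)\le u(a-b)\le u(-b)+\sigma(a).$$

Together with (2), these prove (ii). Also $u(x)\le\sigma(x+tb)-t\sigma(b)$ for $t>0$, and letting $t\to\infty$ gives (iii).

If $F(z)\supseteq F(b)$, then (i) and (iii) give $-\sigma(z)\le u(-z)\le\sigma_{F(b)}(-z)=-\sigma(z)$. The statement about $A$ follows by symmetry. □

When $0\in\operatorname{int}K$, the set $\{\sigma\le1\}$ is compact. We then put $\widehat B:=\{b\in B:\sigma(b)=1\}$. By Lemma 3.1(i),

$$\sigma(v)\le1\ \text{ and }\ {-u(-v)}\ge1\quad\Longrightarrow\quad v\in\widehat B.\tag{5}$$

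The next lemma provides curves along which $u$ decreases at almost the largest possible rate, and which depend continuously on their starting point.

**Lemma 3.2** *Assume $L(g)\subseteq\operatorname{bd}K$ and $0\in\operatorname{int}K$. Let $W$ be a compact set disjoint from $A$, and let $T,\varepsilon>0$. There is a continuous map $\phi:[0,T]\times W\to\mathbb R^n$ with $\phi(0,y)=y$ and*

$$\sigma(y-\phi(t,y))\le t,\qquad u(y)-u(\phi(t,y))\ge t-\varepsilon .$$

*Proof* Choose $R$ with $W-T\{\sigma\le1\}\subseteq\operatorname{int}R\mathbb B$, and let $U:=\{x:0<|x|<R\}$. Choose $\lambda\in(0,1)$ such that $(1-\lambda)T\le\varepsilon/2$ and $u<\lambda\sigma$ on $W$.

The functions $g_r(x):=g(rx)/r$ converge to $u$ uniformly on $R\mathbb B$ as $r\downarrow0$, and $L(g)$ misses the compact set $\lambda K$. So we can fix $r$ such that

$$|g_r-u|\le\varepsilon/4\ \text{ on }R\mathbb B,\qquad g_r<\lambda\sigma\ \text{ on }W,\qquad \partial g_r(x)\cap\lambda K=\emptyset\ \text{ for }x\in U.$$

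For each $x\in U$, strict separation gives a vector $v$ with $\sigma(v)=1$ and $\langle p,v\rangle>\lambda$ for all $p\in\partial g_r(x)$. By upper semicontinuity, the same $v$ works near $x$. A partition of unity gives a smooth field $V$ on $U$ with $\sigma(V(x))\le1$ and $\langle p,V(x)\rangle>\lambda$ for all $p\in\partial g_r(x)$.

Let $\phi$ be the flow of $-V$. As long as it exists,

$$\sigma(y-\phi(t,y))\le t,\qquad g_r(y)-g_r(\phi(t,y))\ge\lambda t .$$

Suppose that the trajectory from some $y\in W$ ceases to exist at a time $\tau\le T$. Since $V$ is bounded, the trajectory converges to a point of $\operatorname{bd}U$, which is $0$ by the choice of $R$. Then $g_r(y)\ge\lambda\tau\ge\lambda\sigma(y)$, a contradiction.

So $\phi$ is defined and continuous on $[0,T]\times W$, and $u(y)-u(\phi(t,y))\ge\lambda t-\varepsilon/2\ge t-\varepsilon$. □

**Theorem 3.2** *Let $g$ be Lipschitz near $0$ and directionally differentiable at $0$. Assume that $K=\partial g(0)$ is a convex body and $L(g)\subseteq\operatorname{bd}K$.*

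(i) *If $A\cap B=\{0\}$, then every $x\in\mathbb R^n$ can be written as $x=a-b$ with $a\in A$ and $b\in B$, and then $u(x)=\sigma(a)-\sigma(b)$.*

(ii) *If $A\cap\mathbb S$ or $B\cap\mathbb S$ is disconnected, then $K$ is the convex hull of two faces.*

*Proof* (i) We may assume $0\in\operatorname{int}K$. By Lemma 3.1(ii), only the existence of $a$ and $b$ needs proof. Suppose that $(x+B)\cap A=\emptyset$. We shall find a nonzero vector in $A\cap B$.

Fix $s>0$ and let $B_s:=\{b\in B:\sigma(b)\le s\}$. Choose $\delta\in(0,1)$ such that the compact set

$$W:=x+B_s+\delta\mathbb B$$

is disjoint from $A$. The set $W-x$ is the union of the convex sets $[0,b]+\delta\mathbb B$, $b\in B_s$, each of which contains $\delta\mathbb B$. Its gauge is therefore Lipschitz, and $W$ is radially homeomorphic to a closed ball.

For all large $T>s$, the following implication holds:

$$y\in W,\quad\sigma(v)\le1,\quad u(y)-u(y-Tv)\ge T-1\quad\Longrightarrow\quad x+sv\in W.\tag{6}$$

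Indeed, take counterexamples with $T\to\infty$ and $v\to\bar v$. Dividing by $T$ and using (5), we get $\bar v\in\widehat B$. Then $x+s\bar v\in\operatorname{int}W$, a contradiction.

Fix such a $T$, apply Lemma 3.2 with $\varepsilon=1$, and put $v(y):=(y-\phi(T,y))/T$. By (6), the continuous map $y\mapsto x+sv(y)$ sends $W$ into itself. Brouwer's theorem gives a fixed point $y=x+sv_s$, where $v_s:=v(y)$. By Lemma 3.1(i),

$$u(x)-u(y-Tv_s)\le\sigma((T-s)v_s)\le T-s .$$

Subtracting this from $u(y)-u(y-Tv_s)\ge T-1$, and recalling that $y\in W$, we obtain

$$u(x+sv_s)-u(x)\ge s-1,\qquad\sigma(v_s)\le1,\qquad\operatorname{dist}(v_s,B)\le1/s .$$

Now let $s\to\infty$. Any cluster point $v$ of $(v_s)$ belongs to $B$ and satisfies $u(v)\ge1\ge\sigma(v)$. Hence $0\ne v\in A\cap B$.

(ii) By symmetry, assume that $B\cap\mathbb S$ is the disjoint union of two nonempty compact sets, and pick $b_1$ and $b_2$, one in each. It suffices to show that $\operatorname{conv}(F(b_1)\cup F(b_2))$ contains $\operatorname{int}K$. Suppose that it misses an interior point, which we may take to be $0$. Rescale $b_1,b_2$ so that they lie in $\widehat B$. Then $\widehat B$ splits into two disjoint compact sets, containing $b_1$ and $b_2$ respectively.

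By separation, there is $x$ with $\sigma_{F(b_i)}(x)<0$ for $i=1,2$. Also $\sigma_{F(b_i)}(-b_i)=-1$. By Lemma 3.1(iii), $u<0$ on the path $W:=[-b_1,x]\cup[x,-b_2]$, so $W$ misses $A$. Apply Lemma 3.2 with $T=k$ and $\varepsilon=1/k$, where $k\ge2$. Let $\Gamma_k$ be the image under $\phi$ of the connected set

$$\big([0,k]\times\{-b_1,-b_2\}\big)\cup\big(\{k\}\times W\big).$$

For $z=\phi(t,-b_i)$ we have $-u(z)\ge1+t-1/k$ and $\sigma(-z)\le1+t$. For $z=\phi(k,y)$ we have $-u(z)\ge k-1/k$ and $\sigma(-z)\le k+\sigma(-y)$. Thus $0\notin\Gamma_k$, and $-u(z)/\sigma(-z)\ge1-O(1/k)$ uniformly on $\Gamma_k$.

By (5) and compactness, the sets $\{-z/\sigma(-z):z\in\Gamma_k\}$ eventually lie in any given neighborhood of $\widehat B$. They are connected and contain $b_1$ and $b_2$, which contradicts the splitting of $\widehat B$. □

For $g(x)=|x_1|-|x_2|$, the cones $A$ and $B$ are the two coordinate axes, and both parts of the theorem apply.

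### 3.3 Location of the Principal Normals

**Theorem 3.3** *Let $g$ be a difference function such that $K=\partial g(0)$ is a convex body and $\operatorname{bd}K\subseteq L(g)$. Then every principal normal of $K$ belongs to $A\cup B$.*

*Proof* Let $\nu$ be the unit normal at a smooth point $p_0$, and suppose that $\nu\notin A\cup B$. We shall contradict Lemma 2.1.

By (4), neither $\nu$ nor $-\nu$ belongs to $Z(p_0)$. Both $Z$ and the normal cone mapping have closed graphs. So there are $\alpha>0$ and a compact neighborhood $E$ of $p_0$ in $\operatorname{bd}K$ such that, for all $p\in E$,

$$\emptyset\ne Z(p)\subseteq D:=\{d\in\mathbb S:1-\langle d,\nu\rangle^2\ge\alpha^2\},$$

and all outer unit normals at $p$ are within $\alpha/2$ of $\nu$. Let $\mu$ be the surface measure on $\operatorname{bd}K$, so that $\mu(E)>0$.

Fix $\eta\in(0,\frac12]$, and cover $D$ by finitely many balls $d_j+\eta\mathbb B$ with $d_j\in D$. The compact sets $\{p\in E:Z(p)\cap(d_j+\eta\mathbb B)\ne\emptyset\}$ cover $E$. By inner regularity, they contain pairwise disjoint compact sets $E_j$ with $\sum_j\mu(E_j)\ge\mu(E)/2$.

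Choose unit vectors $w_j\perp d_j$ with $\langle w_j,\nu\rangle\ge\alpha$. Every outer unit normal at a point of $E$ has inner product at least $\alpha/2$ with $w_j$. Hence the orthogonal projection along $w_j$ is injective on $E$, and its Jacobian there is at least $\alpha/2$ almost everywhere. For small $s\in(0,\eta]$, the sets $E_j+[0,s]w_j$ are pairwise disjoint. Their total volume is then at least $s\alpha\mu(E)/4$.

We claim that these sets lie in $H_{3s\eta}$. Let $p\in E_j$ and $t\in[0,s]$. Write $p=p_1-p_2$ with $p_i\in F_{K_i}(d)$, where $d\in\mathbb S$ and $|d-d_j|\le\eta$. Put $\delta:=2s\eta$ and $e:=(1-\delta)d+tw_j$. Since $|\langle d,w_j\rangle|\le\eta$, $s^2\le\delta/2$ and $\delta\le1/2$, we have

$$|e|^2\le(1-\delta)^2+\delta+s^2\le1,\qquad\langle e,d\rangle\ge1-3s\eta .$$

Consequently,

$$p+tw_j=(p_1+e)-(p_2+(1-\delta)d)\in C_{Q_1}(d,3s\eta)-C_{Q_2}(d,3s\eta),$$

which proves the claim.

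Lemma 2.1 now gives $\alpha\mu(E)/4\le3c\eta$. This is false for small $\eta$. □

**Corollary 3.1** *Let $g$ be exceptional and $K=\partial g(0)$. Then $A\ne\{0\}$, $B\ne\{0\}$, and $A\cup B$ contains all principal normals. If $K$ has no dominating face, then also $A\cap B=\{0\}$ and $A-B=\mathbb R^n$.*

*Proof* If one cone were $\{0\}$, the other would be $\mathbb R^n$ by Theorem 3.2(i), and $g$ or $-g$ would be regular. Theorem 3.3 gives the assertion on principal normals. If $0\ne d\in A\cap B$, then $F(d)$ is dominating by that assertion and Lemma 3.1(ii). Otherwise Theorem 3.2(i) applies. □

## 4 Determining the Rigid and Flexible Bodies

We first give three constructions of exceptional functions. We then show that they account for all flexible bodies when $n\le3$, and for all flexible simple polytopes.

### 4.1 Construction of Exceptional Functions

**Proposition 4.1** *A convex body $K\subseteq\mathbb R^n$ is flexible if it has a dominating face, or if it is the convex hull of two faces. In both cases the exceptional function can be taken DC.*

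*Proof* Let $v$ be a positively homogeneous DC function with $\partial v(x)\subseteq\operatorname{bd}K$ for all $x\ne0$. Then $v\le\sigma$, so the DC function

$$g:=\min\{\sigma,\ v+|\cdot|^2\}\tag{7}$$

has directional derivative $v$ at $0$. We examine the limits of its subgradients as $x\to0$ with $x/|x|\to d\in\mathbb S$.

- If $v(d)<\sigma(d)$, then $g=v+|\cdot|^2$ on a truncated open cone around $d$. The set of limits is $\partial v(d)$.
- If $v(d)=\sigma(d)$, Euler's identity gives $\partial v(d)\subseteq F(d)$. All limits lie in $\operatorname{conv}(F(d)\cup\partial v(d))=F(d)$. Moreover, $g=\sigma$ near each point $td$ with $t>0$, so the set of limits is $F(d)$.

Thus $L(g)\subseteq\operatorname{bd}K$. If $L(g)$ contains all principal faces, then by density $L(g)=\operatorname{bd}K$ and $\partial g(0)=K$. In that case $g$ is exceptional, provided that $v$ differs from both $\sigma$ and $-\sigma(-\,\cdot)$.

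Suppose first that $G$ is a dominating face, and take $v:=\sigma_G$. Then $\partial v(x)\subseteq G$ for all $x$, and $v(\nu)=\sigma(\nu)$ for every principal normal $\nu$. Since $\partial v(0)=G\ne K$, the function $v$ is neither $\sigma$ nor $-\sigma(-\,\cdot)$.

Suppose next that $K=\operatorname{conv}(G_1\cup G_2)$, where $G_i=F(\nu_i)$ and $\nu_i\in\mathbb S$. Then $\sigma=\max\{\sigma_{G_1},\sigma_{G_2}\}$, and we take

$$v:=\min\{\sigma_{G_1},\sigma_{G_2}\}.$$

Where the two support functions differ, $\partial v(x)$ lies in $G_1$ or in $G_2$. Where they agree, it lies in $F(x)$. So $\partial v(x)\subseteq\operatorname{bd}K$ for $x\ne0$.

Since $G_2\not\subseteq G_1$, we have $\sigma_{G_1}(-\nu_1)<\sigma_{G_2}(-\nu_1)$. Hence $v(-\nu_1)<\sigma(-\nu_1)$ and $G_1=\partial v(-\nu_1)\subseteq L(g)$. Likewise $G_2\subseteq L(g)$. A face $F(d)$ that misses one of the $G_i$ is contained in the other. A face $F(d)$ that meets both satisfies $v(d)=\sigma(d)$. Therefore all faces lie in $L(g)$.

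We have already seen that $v\ne\sigma$. Finally, $\sigma_{G_1}-\sigma_{G_2}$ changes sign on the connected set $\mathbb S$, so it vanishes at some $d\in\mathbb S$. There $v(d)=\sigma(d)>-\sigma(-d)$. □

The third construction reverses Theorem 3.2(i).

**Lemma 4.1** *Let $A,B\subseteq\mathbb R^n$ be closed cones, and define $S_\pm(a,b):=a\pm b$ on $A\times B$. If one of these maps is injective, so is the other. If one is a bijection onto $\mathbb R^n$, both are homeomorphisms onto $\mathbb R^n$.*

*Proof* The first claim holds because $a-b=\tilde a-\tilde b$ is equivalent to $a+\tilde b=\tilde a+b$. If the maps are injective, homogeneity and compactness give $|a\pm b|\ge\kappa(|a|+|b|)$ for some $\kappa>0$. So both are closed embeddings. If one is onto, the other composed with its inverse is a closed embedding of $\mathbb R^n$ into itself. This is onto by invariance of domain. □

**Proposition 4.2** *Let $K$ be a polytope with nonempty interior. Let $A,B\ne\{0\}$ be closed cones such that $F(a)\cap F(b)\ne\emptyset$ for all $(a,b)\in A\times B$, and such that every vector is uniquely of the form $a+b$. Then*

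$$g(a-b):=\sigma(a)-\sigma(b)$$

*defines a piecewise linear exceptional function, with $\partial g(a-b)=F(a+b)$. In particular, $K$ is flexible.*

*Proof* By Lemma 4.1, $g$ is well defined and continuous on $\mathbb R^n$, and $\Theta(a-b):=a+b$ is a positively homogeneous homeomorphism. Let $p$ be a vertex of $K$, with normal cone $N_p$. By (2), $g=\langle p,\cdot\rangle$ on $\Theta^{-1}(N_p)$. These sets cover $\mathbb R^n$, and each is the closure of its interior.

So $g$ is a continuous selection of finitely many linear functions. Such a function is a max–min combination of them, hence DC. Its Clarke subdifferential at $x$ is the convex hull of those $p$ for which $x\in\operatorname{cl}\operatorname{int}\{g=\langle p,\cdot\rangle\}$; see [17, Propositions 2.2.2 and 4.3.1]. Distinct linear functions cannot agree on an open set, so here $\operatorname{cl}\operatorname{int}\{g=\langle p,\cdot\rangle\}=\Theta^{-1}(N_p)$.

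Hence $\partial g(x)=F(\Theta x)$, which gives $\partial g(0)=K$ and $L(g)=\operatorname{bd}K$. For nonzero $a\in A$ and $b\in B$, we have $g(-b)=-\sigma(b)<\sigma(-b)$ and $g(a)=\sigma(a)>-\sigma(-a)$. So neither $g$ nor $-g$ is regular at $0$. □

### 4.2 Classification Theorems

**Theorem 4.1** *A convex body in $\mathbb R^2$ or $\mathbb R^3$ is flexible if and only if it has a dominating face or is the convex hull of two faces. In $\mathbb R^2$, these bodies are exactly the triangles and the quadrilaterals.*

*Proof* Sufficiency is Proposition 4.1. Conversely, let $g$ be exceptional, and suppose that $K=\partial g(0)$ has no dominating face. By Corollary 3.1, the cones $A$ and $B$ are nonzero, $A\cap B=\{0\}$, and $A-B=\mathbb R^n$.

Some nonzero vector of $A\cup B$ exposes a face of dimension at most one. This is clear for $n=2$. For $n=3$, the body has only countably many two-dimensional faces. If the claim failed, $A$ and $B$ would be countable unions of rays, and $A-B$ would have measure zero. By symmetry, we may thus fix $a\in A$ with $F(a)=[q_1,q_2]$.

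Let $b\in B\cap\mathbb S$. By Lemma 3.1(ii), $F(b)$ meets $F(a)$. By Lemma 3.1(iv), it does not contain $F(a)$. The intersection is the set of maximizers of $\langle\cdot,b\rangle$ on $[q_1,q_2]$. Hence $q_1\ne q_2$, and $F(b)$ contains exactly one of these two points. So $B\cap\mathbb S$ is the disjoint union of the closed sets

$$\Sigma_i:=\{b\in B\cap\mathbb S:q_i\in F(b)\},\qquad i=1,2.$$

Suppose that one of them is empty. Then all sets $F(b)$, $b\in B$, have a common point. Take $0\ne b\in B$ and write $b=\tilde a-\tilde b$ with $\tilde a\in A$ and $\tilde b\in B$. By (2),

$$F(\tilde a)=F(b)\cap F(\tilde b)\subseteq F(b).$$

Lemma 3.1(iv) gives $b\in A$, a contradiction. Hence $B\cap\mathbb S$ is disconnected, and Theorem 3.2(ii) shows that $K$ is the convex hull of two faces.

In the plane, the bodies that are convex hulls of two faces are exactly the triangles and quadrilaterals. Moreover, the union of the faces meeting a given face consists of at most three segments. If the given face is dominating, these segments cover $\operatorname{bd}K$, so $K$ is a triangle. □

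Recall that an $n$-dimensional polytope is *simple* if each vertex lies in exactly $n$ facets.

**Theorem 4.2** *A simple $n$-dimensional polytope $K\subseteq\mathbb R^n$ is flexible if and only if one of its facets meets all the others, or $K$ is combinatorially equivalent to a product of two polytopes of positive dimension.*

*Proof* Let $\nu_i$ be the facet normals. Let $\Delta$ be the simplicial complex of the index sets $J$ for which $\bigcap_{i\in J}F(\nu_i)\ne\emptyset$, the empty intersection being $K$. Since $K$ is simple, $\Delta$ determines its combinatorial type, and every vector has a unique representation

$$z=\sum_{i\in J(z)}t_i\nu_i,\qquad t_i>0,\quad J(z)\in\Delta .\tag{8}$$

Moreover, $F(z)=\bigcap_{i\in J(z)}F(\nu_i)$.

A facet meeting all the others makes $K$ flexible by Proposition 4.1. If $K$ is combinatorially a nontrivial product, then

$$\Delta=\{J_1\cup J_2:J_1\in\Delta_1,\ J_2\in\Delta_2\}\tag{9}$$

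for two complexes with disjoint nonempty vertex sets. The cones

$$A=\{z:J(z)\in\Delta_1\},\qquad B=\{z:J(z)\in\Delta_2\}\tag{10}$$

then satisfy the assumptions of Proposition 4.2.

Conversely, let $g$ be exceptional with $\partial g(0)=K$, and suppose that no facet meets all the others. Every face lies in a facet, so there is no dominating face, and Corollary 3.1 applies. By Lemma 3.1(iv), the cones $A$ and $B$ of $g$ have the form (10) for two subcomplexes $\Delta_1,\Delta_2$ of $\Delta$. Their vertex sets are nonempty and disjoint, because the cones are nonzero and $A\cap B=\{0\}$.

By Lemma 3.1(ii), $J(a)\cup J(b)\in\Delta$ for all $(a,b)\in A\times B$. Uniqueness in (8) then shows that $S_+$ is injective. Since $S_-$ is onto, Lemma 4.1 shows that $S_+$ is onto. This proves (9).

Finally, for a maximal $J\in\Delta_2$, the face $\bigcap_{i\in J}F(\nu_i)$ is a simple polytope whose complex is $\Delta_1$. Likewise, another face has complex $\Delta_2$. Both have positive dimension, and by (9) their product has complex $\Delta$. □

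**Theorem 4.3** *A convex body $K\subseteq\mathbb R^n$ is rigid in each of the following cases.*

(i) *Some face of $K$ consists only of smooth points. This holds, in particular, if $K$ is smooth or strictly convex.*

(ii) *$K$ is a polytope, and the graph on its facets in which two facets are joined when they are disjoint is connected.*

*Proof* Suppose that $g$ is exceptional with $\partial g(0)=K$. We use Corollary 3.1 and Lemma 3.1(ii).

(i) Let $F(\nu)$, with $\nu\in\mathbb S$, consist of smooth points. By symmetry, assume $\nu\in A$, and take $b\in B\cap\mathbb S$. Since $F(b)$ meets $F(\nu)$, we have $b=\nu$. Thus $\nu\in A\cap B$, and every principal face meets $F(\nu)$. So $\nu$ is the only principal normal, and by density $\operatorname{bd}K=F(\nu)$, which is impossible. For a strictly convex body, any smooth point is itself a face of the required kind.

(ii) By Lemma 3.1(iv), each of $A$ and $B$ contains a facet normal, and together they contain all of them. A facet with normal in $A\cap B$ would be isolated in the graph. If there is none, the two cones partition the facets into two nonempty classes with no edge between them. Either way, the graph is disconnected. □

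*Example 4.1* In $\mathbb R^3$, the ball, the half-ball and the regular dodecahedron are rigid. Suppose that a difference function has one of them as its subdifferential at $0$, with the origin in the interior, and satisfies (1). Then $0$ is a sharp local minimizer or a sharp local maximizer.

Neither alternative in Theorem 4.1 can be omitted in $\mathbb R^3$. A circular cylinder is the convex hull of two faces and has no dominating face. On the other hand, cut off three vertices of a tetrahedron by small cuts. The resulting hexagonal facet is dominating, but no two facets contain all ten vertices.

## 5 Perspectives

For $n\ge4$ the classification is incomplete. Consider a polytope without a dominating face. By Corollary 3.1, flexibility requires nonzero closed cones $A,B$ with $A\cap B=\{0\}$ and $A-B=\mathbb R^n$, such that every $F(a)$ meets every $F(b)$. By Lemma 4.1 and Proposition 4.2, such cones imply flexibility if the decomposition $x=a-b$ is unique. We do not know whether uniqueness can be dropped for polytopes that are not simple.

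A second question concerns the class of functions. Theorem 3.2 requires only Lipschitz continuity and directional differentiability, so the difference structure enters the rigidity proofs only through Theorem 3.3. An analogue of that theorem for semialgebraic Lipschitz functions would extend the rigidity statements to them.

## 6 Conclusions

For difference functions, the boundary formula always holds with the limiting subdifferential. With the Clarke subdifferential it is restrictive as soon as that set has interior points. If the set has no dominating face, the formula forces the directional derivative to take the form $u(a-b)=\sigma(a)-\sigma(b)$, for two cones whose difference is the whole space. For many bodies one of the cones must be trivial. These include all smooth bodies, all strictly convex bodies, and all planar bodies other than triangles and quadrilaterals. For them, the boundary formula is equivalent to Clarke regularity of the function or of its negative at the point.

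## References

1. Cánovas, M.J., Hantoute, A., Parra, J., Toledo, F.J.: Boundary of subdifferentials and calmness moduli in linear semi-infinite optimization. Optim. Lett. **9**, 513–521 (2015)
2. Cánovas, M.J., Henrion, R., López, M.A., Parra, J.: Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming. J. Optim. Theory Appl. **169**, 925–952 (2016)
3. Eberhard, A., Roshchina, V., Sang, T.: Outer limits of subdifferentials for min-max type functions. Optimization **68**, 1391–1409 (2019). arXiv:1701.02852
4. Li, M.H., Meng, K.W., Yang, X.Q.: On error bound moduli for locally Lipschitz and regular functions. Math. Program. **171**, 463–487 (2018)
5. Hantoute, A., Nguyen, B.T.: Boundary of maximal monotone operators values. Appl. Math. Optim. **82**, 225–243 (2020)
6. Henrion, R., Outrata, J.: A subdifferential condition for calmness of multifunctions. J. Math. Anal. Appl. **258**, 110–130 (2001)
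7. Kruger, A.Y., López, M.A., Théra, M.A.: Perturbation of error bounds. Math. Program. **168**, 533–554 (2018)
8. Caffarelli, L.A., Crandall, M.G.: Distance functions and almost global solutions of eikonal equations. Commun. Partial Differ. Equ. **35**, 391–414 (2010)
9. Chang, K.-C.: Variational methods for non-differentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl. **80**, 102–129 (1981)
10. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
11. Pavlica, D., Zajíček, L.: On the directions of segments and $r$-dimensional balls on a convex surface. J. Convex Anal. **14**, 149–167 (2007)
12. Fu, J.H.G., Pokorný, D., Rataj, J.: Kinematic formulas for sets defined by differences of convex functions. Adv. Math. **311**, 796–832 (2017)
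13. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
14. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
15. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. Trans. Am. Math. Soc. **264**, 77–89 (1981)
16. Fabian, M.J., Henrion, R., Kruger, A.Y., Outrata, J.V.: Error bounds: necessary and sufficient conditions. Set-Valued Var. Anal. **18**, 121–149 (2010)
17. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
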